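# How Often Is a Random Kernel Positive Definite?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperkernel defines a Gaussian Process (GP) whose draws serve as candidate kernels. Such draws are usually treated as indefinite and then clipped. We ask how often a draw is already positive definite. For the harmonic hyperkernel built on the Squared Exponential (SE) kernel, the probability is zero. For the Matérn harmonic hyperkernel of Kernel Functional Optimisation, a draw is positive definite in all dimensions at once with positive probability, and almost every draw can be repaired by changing two coefficients. We determine how the probability decays as the hyperkernel parameter $\lambda$ tends to one. On a $d$-dimensional domain it is $(1-\lambda)^{\theta_d+o(1)}$, where $\theta_1=0$, $\theta_2=3/16$ and $\theta_d$ grows like $\sqrt d$. For all dimensions at once, its negative logarithm is asymptotic to an identified constant times $\big(\frac1{1-\lambda}\log\frac1{1-\lambda}\big)^{1/3}$.

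## 1 Introduction

Non-parametric kernel learning has to search a rich space while returning a positive definite kernel. Ong et al. (2005) search a Hilbert space of kernels, the Hyper-RKHS, and obtain positive definiteness by requiring non-negative expansion coefficients. Liu et al. (2021) drop this constraint and accept indefinite outputs. Benton et al. (2019) place a GP on a log spectral density, so their prior on kernels is no longer Gaussian. Kernel Functional Optimisation (KFO) (Arun Kumar et al., 2021) samples search directions from a centred GP with a Matérn harmonic hyperkernel, and then clips either Gram eigenvalues or expansion coefficients. These approaches leave two matters open: **(i)** whether such a GP gives any mass to valid kernels, and **(ii)** how that mass depends on the hyperkernel and the input dimension.

The closest results are deterministic. Gregori et al. (2008) bound the admissible negative weights in finite combinations of covariances through ratios of spectral densities, and Faouzi et al. (2018) treat weighted differences of two Matérn kernels. A draw, however, has infinitely many negative weights. On the probabilistic side, Dembo et al. (2002) and Dembo and Mukherjee (2015) estimate the probability that a random polynomial is positive pointwise, and we use their tools. To our knowledge, the probability that a hyper-GP draw is positive definite has not been studied.

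Our contributions are as follows: **(i)** we express positive definiteness through the densities of a heavy-tailed random walk (Section 3), **(ii)** we separate the Matérn and SE hyperkernels and give a data-independent repair for the former (Section 4.1), **(iii)** we find the decay exponent in each fixed dimension (Section 4.2), **(iv)** we find the logarithmic asymptotics, including the constant, for all dimensions at once (Section 4.3).

## 2 Background

**Notations** A kernel is positive definite on $\mathcal X$ if all its Gram matrices there are positive semidefinite. The entries of $\xi=(\xi_0,\xi_1,\dots)$ are independent standard normal variables, and $\langle\xi,v\rangle=\sum_n\xi_nv_n$. For $\lambda\in(0,1)$ we write $q=\sqrt\lambda=e^{-1/N}$, so that $N\sim2/(1-\lambda)$ as $\lambda\to1$. Positive constants $c,C$ may change between lines and do not depend on $N$.

### 2.1 Harmonic Hyperkernels

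**Definition 1:** *The harmonic hyperkernel with radial base kernel $m$ and parameter $\lambda$ is*

$$\kappa(\mathbf x,\mathbf x',\mathbf x'',\mathbf x''')=\frac{1-\lambda}{1-\lambda\,m(\|\mathbf x-\mathbf x'\|)\,m(\|\mathbf x''-\mathbf x'''\|)}.$$

Unless stated otherwise, $m$ is the Matérn kernel of smoothness $\nu>0$. KFO uses $\nu=3/2$, for which $m(r)=(1+r)e^{-r}$. The lengthscale is absorbed by dilating $\mathcal X$.

Expanding the geometric series shows that the Hyper-RKHS $\mathcal H_\kappa$ consists of the functions $\sqrt{1-\lambda}\sum_nq^nh_nm^n$ with $h\in\ell^2$, normed by $\|h\|$. Up to the irrelevant factor $\sqrt{1-\lambda}$, a draw from $\mathcal{GP}(0,\kappa)$ is

$$K(\mathbf x,\mathbf x')=\sum_{n\ge0}q^n\xi_n\,m(\|\mathbf x-\mathbf x'\|)^n.\tag{1}$$

The same $\xi$ defines a draw in every dimension.

### 2.2 Persistence Exponents

**Definition 2:** *Let $Z$ be a continuous centred stationary GP with non-negative correlation function $A$. Its persistence exponent is*

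$$\theta(A)=-\lim_{M\to\infty}M^{-1}\log\mathbb P(Z>0\text{ on }[0,M]).$$

The limit exists by Slepian's inequality. We put $\theta_1=0$ and, for $d\ge2$,

$$\theta_d=\theta\big(\operatorname{sech}^{d-1}(\tau/2)\big).$$

The ratio $\theta_d/\sqrt{d-1}$ is non-decreasing and has a finite limit (Dembo and Mukherjee, 2015, Lemma 1.1). It is also known that $\theta_2=3/16$ (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022).

## 3 Framework

Let $p(\lambda,\mathcal X)$ be the probability that the draw (1) is positive definite on $\mathcal X$. Let $p_\infty(\lambda)$ be the probability that it is positive definite on $\mathbb R^d$ for every $d$. We first turn both events into sign conditions, and then compare the densities that appear in them.

### 3.1 Draws as Signed Mixtures

The Matérn kernel has the classical representation

$$m(r)=\int_0^\infty e^{-sr^2/2}g(s)\,ds,\qquad g(s)=\frac{s^{-\nu-1}e^{-1/(2s)}}{2^\nu\,\Gamma(\nu)}.$$

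Let $X_1,X_2,\dots$ be independent with density $g$, and let $g_n$ be the density of $S_n=X_1+\dots+X_n$. Then $m^n$ has mixing density $g_n$. Its spectral density on $\mathbb R^d$ is $(2\pi)^{-d/2}\varphi_n(\|\omega\|^2/2)$, where

$$\varphi_n(u)=\mathbb E\big[S_n^{-d/2}e^{-u/S_n}\big].$$

For $K=\sum_{n\ge0}a_nm^n$ with geometrically decaying coefficients, define

$$G(s)=\sum_{n\ge1}a_ng_n(s),\qquad F(u)=\sum_{n\ge1}a_n\varphi_n(u).$$

This covers every element of $\mathcal H_\kappa$ and almost every draw. The next statement is a form of the theorems of Bochner and Schoenberg (1938).

**Proposition 1:** *(a) $K$ is positive definite on $\mathbb R^d$ if and only if $a_0\ge0$ and $F\ge0$.*

*(b) For any fixed $R>0$, the following are equivalent: $K$ is positive definite on every $\mathbb R^d$; $K$ is positive definite on every cube $[0,R]^d$; $a_0\ge0$ and $G\ge0$.*

In particular, $p(\lambda,[0,R]^d)$ decreases to $p_\infty(\lambda)$ as $d\to\infty$.

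### 3.2 Comparison of Mixing Densities

Since $g$ is heavy-tailed, a very large value of $S_n$ usually comes from one summand. We need the following uniform version of this single big jump principle (see Foss et al., 2013).

**Proposition 2:** *(a) For all $n\ge1$ and $s>0$, we have $g_n(s)\le n^{\nu+2}g(s)$.*

*(b) Let $\nu>1$ and $\beta\in(0,1)$. For all large $s$ and all $n\le s^\beta$,*

$$|g_n(s)/g(s)-n|\le Cn\,(n/s)^{1/4}.$$

Both propositions are proved in the appendix.

## 4 Theoretical Analysis

### 4.1 Existence and Repair

**Theorem 1:** *Let $\lambda\in(0,1)$.*

*(a) For every $\nu>0$, we have $0<p_\infty(\lambda)\le1/4$, and $p_\infty(\lambda)\to1/4$ as $\lambda\to0$.*

*(b) For $K$ as in Section 3.1, the kernel $K+b_0+b_1m$ is positive definite in every dimension if and only if $b_0\ge-a_0$ and $b_1\ge\sup_s(-G(s)/g(s))$. This supremum is at most $\sum_{n\ge2}n^{\nu+2}|a_n|-a_1<\infty$.*

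*(c) Suppose instead that $m(r)=e^{-r^2/2}$ and that $\mathcal X$ contains a line segment. For almost every draw $K$, no kernel in $K+\mathcal H_\kappa$ is positive definite on $\mathcal X$.*

The proof is in Appendix A.3. Non-negative combinations of hyperkernel sections have $a_n\ge0$ for all $n$, so coefficient clipping can produce almost none of the valid draws in (a).

The repair in (b) also applies to the grid approximations used by KFO, since they lie in $\mathcal H_\kappa$. It leaves $a_2,a_3,\dots$ unchanged and does not depend on the data. It therefore gives non-negative GP predictive variances at all test points.

### 4.2 Fixed Dimension

As $\lambda\to1$, more powers of $m$ contribute and the prior covers more lengthscales. In a fixed dimension, the probability of validity decays only polynomially.

**Theorem 2:** *Let $\nu>1$, and let $\mathcal X\subseteq\mathbb R^d$ have non-empty interior. As $\lambda\to1$,*

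$$p(\lambda,\mathcal X)=(1-\lambda)^{\theta_d+o(1)}.$$

*In particular, the probability is $(1-\lambda)^{3/16+o(1)}$ on every planar domain.*

The proof is in Appendix A.5. The exponent does not depend on $\nu$, on the lengthscale, or on the shape of the domain.

### 4.3 All Dimensions

Let $A_*$ be the correlation function whose spectral density is proportional to $\exp(-\frac43|\omega|^{3/2})$, and put $\theta_*=\theta(A_*)$.

**Theorem 3:** *For $\nu=3/2$, we have $0<\theta_*<\infty$ and, as $\lambda\to1$,*

$$-\log p_\infty(\lambda)\sim3\,\theta_*\left(\frac1{1-\lambda}\log\frac1{1-\lambda}\right)^{1/3}.$$

The proof is in Appendix A.6. Informally, $G$ fluctuates near $s$ on the scale $s^{2/3}$ of a $3/2$-stable law. Keeping it positive up to $s$ therefore costs about $3\theta_*s^{1/3}$ in log-probability. Beyond $s=\frac12N\log N$, it is cheaper to raise the first $N$ coefficients slightly and let their heavy tails dominate.

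## 5 Conclusion

The choice of base kernel decides whether a harmonic hyper-GP gives mass to valid kernels. With an SE base the mass is zero. With a Matérn base it is bounded below uniformly in the dimension, so conditioning on validity is well defined, and its decay as $\lambda\to1$ is governed by persistence exponents. Theorems 2 and 3 concern exact draws, and we have not analysed these probabilities for low-rank approximations. We know no closed form for $\theta_*$, or for $\theta_d$ with $d\ge3$.

# A Appendix

## A.1 Proof of Proposition 1

The kernel $K$ is the Fourier transform of the finite signed measure

$$a_0\delta_0+(2\pi)^{-d/2}F(\|\omega\|^2/2)\,d\omega.\tag{2}$$

Bochner's theorem and uniqueness of Fourier transforms give (a).

For (b), write $K(r)=\int e^{-sr^2/2}\,d\sigma(s)$ with $\sigma=a_0\delta_0+G\,ds$. If $\sigma\ge0$, then $K$ is positive definite on every $\mathbb R^d$, and hence on every cube.

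Now assume that $K$ is positive definite on every cube. Take $t_1,\dots,t_k\in(0,R^2/2]$ and real $c_1,\dots,c_k$. For each $i$, put weight $c_i/J$ on $J$ points of the form $\sqrt{2t_i}\,\mathbf e$, using a different coordinate vector $\mathbf e$ for each of the $kJ$ points. Letting $J\to\infty$ in the resulting quadratic form gives

$$\int\Big(\sum_ic_ie^{-t_is}\Big)^2d\sigma(s)\ge0.$$

These exponential sums are dense in $L^2(|\sigma|)$, because a Laplace transform that vanishes on an interval vanishes identically. Thus $\int f^2d\sigma\ge0$ for all $f\in L^2(|\sigma|)$, and $\sigma\ge0$. ∎

## A.2 Proof of Proposition 2

Put $S=S_{n-1}$ and $M=\max_{i<n}X_i$, both taken to be zero if $n=1$. Singling out the largest summand gives

$$g_n(s)=n\,\mathbb E\big[g(s-S);\ M\le s-S\big].\tag{3}$$

On this event, $s/n\le s-S\le s$. Also $g(y)\le(s/y)^{\nu+1}g(s)$ for $y\le s$. This proves (a).

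For (b), let $\mu=\mathbb EX_1<\infty$, $\varepsilon=\sqrt{n/s}$ and $\varrho=\varepsilon^{1/(2\nu+2)}$. Both $\varepsilon$ and $\varrho$ tend to zero as $s\to\infty$, uniformly in $n\le s^\beta$. Markov's inequality gives $\mathbb P(S>\varepsilon s)\le\mu\varepsilon$. We split the expectation in (3), divided by $g(s)$, into three parts.

- If $S\le\varepsilon s$, then $M\le s-S$ and $g(s-S)/g(s)=1+O(\varepsilon)$. This part is $1+O(\varepsilon)$.
- The part with $S>\varepsilon s$ and $s-S\ge\varrho s$ is at most $\mu\varepsilon\varrho^{-\nu-1}=\mu\sqrt\varepsilon$.
- In the remaining part, $S\ge s/2$ and all its summands are at most $\varrho s$. Chernoff's bound for the variables $\min(X_i,\varrho s)$ bounds the probability by $(2e\mu n/s)^{1/(2\varrho)}$. This decays faster than every power of $s$, whereas $\sup g/g(s)=O(s^{\nu+1})$.

Adding the three parts proves (b). ∎

## A.3 Proof of Theorem 1

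Part (b) follows from Propositions 1(b) and 2(a). The same propositions give

$$p_\infty(\lambda)\ge\tfrac12\,\mathbb P\Big(\xi_1\ge\sum_{n\ge2}q^{n-1}n^{\nu+2}|\xi_n|\Big).$$

The sum is almost surely finite, is independent of $\xi_1$, and tends to zero as $q\to0$. Conversely, validity requires the independent events $\xi_0\ge0$ and $G(1)\ge0$, each of probability $1/2$. This proves (a).

For (c), consider the coefficients $a_n=q^n(\xi_n+h_n)$ with $h\in\ell^2$. On the line containing the segment, the spectral measure is $\sigma=a_0\delta_0+\sum_{n\ge1}a_n\mathcal N(0,n)$. The measure $|\sigma|$ has an exponential moment, so $f\,d|\sigma|$ has an analytic Fourier transform for every $f\in L^2(|\sigma|)$. The functions $e^{it\omega}$, with $t$ in any interval, therefore span a dense subspace of $L^2(|\sigma|)$.

As in A.1, positive definiteness on the segment now forces $\sigma\ge0$. Hence

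$$\langle\xi+h,e(u)\rangle\ge0\quad\text{for all }u\ge0,\tag{4}$$

where $e(u)$ is the unit vector proportional to $(q^nn^{-1/2}e^{-u/n})_{n\ge1}$.

As $u\to\infty$, the ratio of each coordinate to the next tends to zero. Thus $e(u)\to0$ weakly, and $\langle h,e(u)\rangle\to0$ for every $h$. We can also choose $u_j\to\infty$ and unit vectors $f_j$ with disjoint finite supports such that $\|e(u_j)-f_j\|\le2^{-j}$.

The variables $\langle\xi,f_j\rangle$ are independent standard normals, and $\langle\xi,e(u_j)-f_j\rangle\to0$ almost surely. Consequently $\liminf_j\langle\xi,e(u_j)\rangle=-\infty$ almost surely. On this event, (4) fails for every $h$. ∎

## A.4 Two Lemmas on Persistence

For a non-vanishing curve $v$ in $\ell^2$ with non-negative coordinates, define the cost of a parameter set $I$ by

$$\mathcal C(I)=-\log\mathbb P\big(\langle\xi,v(t)\rangle\ge0\text{ for all }t\in I\big).$$

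The cost increases with $I$ and is unchanged if $v$ is multiplied by a positive function. The events involved are increasing in $\xi$, so Harris's inequality gives

$$\mathcal C(I\cup J)\le\mathcal C(I)+\mathcal C(J).\tag{5}$$

All curves below are smooth, and their coordinates and derivatives decay geometrically in $n$. Termwise differentiation is therefore valid.

Let $L(I)$ be the length of $v/\|v\|$ over a compact interval $I$. The use of this length to control zeros follows Edelman and Kostlan (1995).

**Lemma 1:** *(a) We have $\mathcal C(I)\le3+30L(I)$.*

*(b) If each coordinate of $v$ is positive, decreasing and log-convex on $[0,\infty)$, then for $0<a<b$,*

$$L([a,b])^2\le\log(b/a)\,\log\big(\|v(0)\|/\|v(b)\|\big).$$

Proof: Put $Z=\langle\xi,v/\|v\|\rangle$. On a piece of the curve of length at most $1/10$, we have $\mathbb E\int|Z'|\le1/10$. So $Z\ge0$ on that piece with probability at least $\mathbb P(\xi_0\ge1)-1/10>e^{-3}$. At most $1+10L(I)$ pieces are needed, and (5) gives (a).

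For (b), put $H=\log\|v\|$, $\pi_n=v_n^2/\|v\|^2$ and $\ell_n=(\log v_n)'$. The squared speed of $v/\|v\|$ is $\operatorname{Var}_\pi\ell$, and

$$H''=\mathbb E_\pi\ell'+2\operatorname{Var}_\pi\ell\ge\operatorname{Var}_\pi\ell.$$

By Cauchy–Schwarz, $L([a,b])^2\le\log(b/a)\int_0^buH''(u)\,du$. The integral equals $bH'(b)+H(0)-H(b)$, and $H'(b)\le0$. ∎

**Lemma 2:** *Let $w=w^{(N)}$ be curves with non-negative coordinates on compact intervals $I_N$, with $|I_N|\to\infty$. Suppose that:*

*(i) $\|w'(t)\|\le C$ and $\langle w(t),w(t')\rangle\le C(1+|t-t'|)^{-\eta}$ for some $\eta>1$;*

*(ii) for each $\tau\ge0$, $\langle w(t),w(t+\tau)\rangle\to cA(\tau)$ uniformly in $t$, where $A(0)=1$.*

*Then $0<\theta(A)<\infty$ and $\mathcal C(I_N)\sim\theta(A)|I_N|$.*

Proof: Put $Z_N=\langle\xi,w/\|w\|\rangle$, and let $Z$ be the stationary GP with correlation $A$. We use Theorem 1.6 and Remark 1.7 of Dembo and Mukherjee (2015). For centred unit-variance GPs with non-negative correlations, they give $-\log\mathbb P(Z_N>0\text{ on }I_N)/|I_N|\to\theta(A)$ under three conditions:

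1. The correlations are uniformly $O(|t-t'|^{-\eta})$ for some $\eta>1$.
2. For all $M>0$, $z\ge0$ and windows $J_N\subseteq I_N$ of length $M$, every limit point of $\mathbb P(\min_{J_N}Z_N>-z)$ lies between $\mathbb P(\min_{[0,M]}Z>-z)$ and $\mathbb P(\min_{[0,M]}Z\ge-z)$.
3. For every $\gamma>0$, $M^{-1}\log\mathbb P(Z>-M^{-\gamma}\text{ on }[0,M])\to-\theta(A)$.

Condition 1 follows from (i), since $\|w\|^2\to c$ uniformly. The bound $\mathbb E(Z_N(t)-Z_N(t'))^2\le C|t-t'|^2$ gives tightness. By (ii), the translated windows then converge in law to $Z$ in $C[0,M]$, which gives condition 2.

For condition 3, note that $A$ is continuous, non-negative and integrable. The function $h(t)=CM^{-\gamma}\int_{-1}^{M+1}A(t-t')\,dt'$ exceeds $M^{-\gamma}$ on $[0,M]$, and its squared Cameron–Martin norm is $o(M)$. For every $p>1$, the Cameron–Martin formula and Hölder's inequality give

$$\mathbb P(Z+h>0\text{ on }[0,M])\le\mathbb P(Z>0\text{ on }[0,M])^{1/p}\,e^{\|h\|^2/(2(p-1))}.$$

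Letting $M\to\infty$ and then $p\downarrow1$ proves condition 3. By Bulinskaya's lemma, $Z_N$ almost surely has no double zero, so $Z_N>0$ may be replaced by $Z_N\ge0$.

Continuity and Slepian's inequality give $\theta(A)<\infty$. On $k$ points of a sufficiently sparse fixed grid, the correlation matrix has eigenvalues in $[1/2,3/2]$. Comparing densities bounds the orthant probability by $(\sqrt3/2)^k$, so $\theta(A)>0$. ∎

## A.5 Proof of Theorem 2

Take $v(u)=(q^n\varphi_n(u))_{n\ge1}$, so that $F=\langle\xi,v\rangle$. Proposition 1 gives

$$-\log p(\lambda,\mathcal X)\le\log2+\mathcal C([0,\infty)).$$

Fix $\delta\in(0,1/4)$. For $a>0$, Jensen's inequality gives

$$\mathbb ES_n^{-a}\le n^{-a}\,\mathbb EX_1^{-a}\le C_an^{-a}.\tag{6}$$

**Transitional ranges.** On $[0,1]$, we have $\|v'\|\le C$ by (6), and $\|v\|\ge q\varphi_1(1)$. So $\mathcal C([0,1])=O(1)$.

Each $\varphi_n$ is a mixture of decreasing exponentials and is therefore log-convex. Moreover $\|v(0)\|^2\le C\log N$, and $\varphi_1(u)=c(u+\frac12)^{-\nu-d/2}$. Lemma 1 gives

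$$\mathcal C([1,N^\delta])+\mathcal C([N^{1-\delta},N^{1+2\delta}])\le6+C\sqrt\delta\log N,\tag{7}$$

with $C$ independent of $\delta$.

**High frequencies.** Let $T=\sum_nnq^n\xi_n$, a centred normal variable with variance of order $N^3$. Put $D(s)=G(s)/g(s)-T$. Proposition 2(a) gives $\mathbb E|D(s)|\le CN^{\nu+3}$ for all $s$.

Choose $\beta<1$ with $\beta(1+\delta)>1$. For $s\ge N^{1+\delta}$, the factor $q^n$ makes the contribution of all $n>s^\beta$ smaller than any power of $s$. Proposition 2(b) then gives

$$\mathbb E|D(s)|\le Cs^{-1/4}\Big(\sum_nq^{2n}n^{5/2}\Big)^{1/2}\le CN^{3/2}(N/s)^{1/4}.$$

With $a=\nu+d/2$ and $y=(u+\frac12)/s$, we have

$$\frac{F(u)}{\varphi_1(u)}-T=\frac1{\Gamma(a)}\int_0^\infty D(s)\,y^ae^{-y}\,\frac{ds}s.$$

For $u\ge U=N^{1+2\delta}$, use $y^ae^{-y}\le Ce^{-U/(2s)}$ and split the integral at $N^{1+\delta}$. This yields

$$\mathbb E\sup_{u\ge U}\Big|\frac{F(u)}{\varphi_1(u)}-T\Big|\le CN^{\nu+3}e^{-N^\delta/2}+CN^{3/2-\delta/4}=o(N^{3/2}).$$

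Hence $\mathcal C([U,\infty))\to\log2$.

**The case $d=1$.** The law of large numbers gives $\varphi_n(N)\ge cN^{-1/2}$ for $N\le n\le2N$, so $\|v(N)\|\ge c$. By Lemma 1, $\mathcal C([1,N])=O(\sqrt{\log N\log\log N})$. Adding the costs by (5) and letting $\delta\downarrow0$ proves the theorem for $d=1$.

**The main range for $d\ge2$.** Since $y^{d/2}(1+y)e^{-y}\le C\min(1,y)$, (6) gives

$$\varphi_n(u)+u|\varphi_n'(u)|\le\frac{Cu^{1-d/2}}{n+u}.\tag{8}$$

If $u\to\infty$ and $n/u\to y\in(0,\infty)$, the law of large numbers and bounded convergence give

$$u^{d/2}\varphi_n(u)\to(\mu y)^{-d/2}e^{-1/(\mu y)},\qquad\mu=\mathbb EX_1.\tag{9}$$

For $u=e^t\in[N^\delta,N^{1-\delta}]$, put $w(t)=u^{(d-1)/2}v(u)$. By (8), $|w_n|+|w_n'|\le C\sqrt u/(n+u)$. Summing over $n$ gives

$$\|w'\|\le C,\qquad\langle w(t),w(t+\tau)\rangle\le C(1+\tau)e^{-\tau/2}.$$

Along any sequence of $u$ in this range, $q^n\to1$ when $n/u$ is bounded. By (9) and dominated convergence of Riemann sums,

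$$\langle w(t),w(t+\tau)\rangle\to e^{(d-1)\tau/2}\int_0^\infty(\mu y)^{-d}e^{-(1+e^\tau)/(\mu y)}\,dy=c\operatorname{sech}^{d-1}(\tau/2).$$

Lemma 2 shows that this range costs $((1-2\delta)\theta_d+o(1))\log N$. Adding the costs and letting $\delta\downarrow0$ gives $p(\lambda,\mathcal X)\ge N^{-\theta_d-o(1)}$.

**The upper bound on a general domain.** Choose a real smooth function $\rho$, compactly supported in the interior of $\mathcal X$, such that $\chi=|\hat\rho|^2$ is a probability density. Let $W$ have density $\chi$, and put $\omega=\sqrt{2u}\,\mathbf e_1$.

If $K$ is positive definite on $\mathcal X$, test it against $\rho(\mathbf x)e^{-i\omega\cdot\mathbf x}$. By (2), this gives $\sum_{n\ge0}q^n\xi_n\Phi_n(u)\ge0$ for all $u$, where

$$\Phi_0(u)=(2\pi)^{d/2}\chi(\omega),\qquad\Phi_n(u)=\mathbb E\,\varphi_n(\|\omega-W\|^2/2)\quad(n\ge1).$$

These functions are non-negative. We check that they satisfy (8) for $u\ge1$, and also (9). For $n=0$, (8) holds because $\chi$ is a Schwartz function. For $n\ge1$,

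$$u\Phi_n'(u)=\tfrac12\,\mathbb E\big[\varphi_n'(\|\omega-W\|^2/2)\;\omega\cdot(\omega-W)\big].$$

On $\{\|W\|\le\|\omega\|/2\}$ the argument lies in $[u/4,9u/4]$, and (8) applies. On the complement, use $\varphi_n+|\varphi_n'|\le C/n$ from (6). The integral of $1+\|W\|^2$ over that event decays faster than any power of $u$, so (8) holds for $\Phi_n$.

Finally, $\|\omega-W\|^2/(2u)\to1$ almost surely, and $u^{d/2}\varphi_n(0)$ is bounded when $n/u\to y$. Bounded convergence gives (9) for $\Phi_n$.

The main-range argument therefore applies to $\Phi_n$. It gives $p(\lambda,\mathcal X)\le N^{-(1-2\delta)\theta_d+o(1)}$, and we let $\delta\downarrow0$. ∎

## A.6 Proof of Theorem 3

Now $\nu=3/2$ and $\mathbb EX_1=1$. Let $\psi$ be the density of the centred stable law with characteristic function $\exp(-\frac23|\omega|^{3/2}(1+i\operatorname{sgn}\omega))$. Throughout, $z=(s-n)/s^{2/3}$.

**Lemma 3:** *For $s\ge1$, $n\ge1$ and $j\in\{0,1\}$,*

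$$|g_n^{(j)}(s)|\le Cn(s-n)^{-5/2-j}\quad\text{if }n<s,\tag{10}$$

$$|g_n^{(j)}(s)|\le Cs^{-2(j+1)/3}(1+|z|)^{-5/2}.\tag{11}$$

*If $s\to\infty$ and $z\to z_0\in\mathbb R$, then $s^{2/3}g_n(s)\to\psi(z_0)$.*

Proof: The Laplace transform of $g$ is $\Lambda(\zeta)=(1+\sqrt{2\zeta})e^{-\sqrt{2\zeta}}$. Folding the inversion contour for $\Lambda^n$ onto the negative axis, with $\zeta=-t^2/2$, gives

$$g_n(s)=\frac1\pi\int_0^\infty t(1+t^2)^{n/2}\sin\big(n(t-\arctan t)\big)\,e^{-st^2/2}\,dt.$$

The sine has modulus at most $nt^3/3$, and $(1+t^2)^{n/2}\le e^{nt^2/2}$. Applying these bounds to the integral and to its derivative in $s$ proves (10).

For $\omega\ge0$,

$$|\Lambda(i\omega)|^2=(1+2\sqrt\omega+2\omega)e^{-2\sqrt\omega}\le\exp\big(-c\min(\omega^{3/2},\omega^{1/2})\big).$$

Fourier inversion gives

$$\|g_n^{(j)}\|_\infty\le Cn^{-2(j+1)/3},\qquad j=0,1,2.\tag{12}$$

We also have $\zeta+\log\Lambda(\zeta)=(2\zeta)^{3/2}/3+O(|\zeta|^2)$ near zero. Dominated convergence in the inversion formula shows that $n^{2/3}g_n(n+n^{2/3}\,\cdot)\to\psi$ uniformly, which proves the limit statement.

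For $z\ge1$, (11) follows from (10). For $|z|\le1$, it follows from (12), since then $n\ge s/8$.

For $z<-1$, put $y=(n-s)/n^{2/3}$. The inequality $\zeta+\log\Lambda(\zeta)\le(2\zeta)^{3/2}/3$ holds for $\zeta\ge0$. Chernoff's bound with $\zeta=n^{-2/3}$ therefore gives $\mathbb P(S_n\le s)\le Ce^{-y}$.

Apply Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ on $(-\infty,s]$, first to the distribution function of $S_n$ and then to $g_n$. With (12), this gives $|g_n^{(j)}(s)|\le Cn^{-2(j+1)/3}e^{-y/4}$. Considering $n\le2s$ and $n>2s$ separately shows that $y\ge|z|^{1/3}/2$, and (11) follows. ∎

Take $v(s)=(q^ng_n(s))_{n\ge1}$, so that

$$-\log p_\infty(\lambda)=\log2+\mathcal C((0,\infty)).$$

Put $s_*=\frac12N\log N$ and fix $\delta\in(0,1/4)$.

**Small $s$.** Since $g$ increases on $(0,1/5]$, we have $\sup_{y\le s}g(y)\le Cg(s)$ for $s\le1$. On this range, therefore,

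$$g_n(s)=\mathbb E\,g(s-S_{n-1})\le C\,\mathbb P(X_1\le1)^{n-1}g(s).$$

As in A.3, the first term of $G$ dominates all the others with probability bounded below uniformly in $N$. So $\mathcal C((0,1])=O(1)$.

**An envelope.** Fix $\gamma\in(0,5/4]$. For large $N$, all $1\le s\le\gamma s_*$ and all $0\le y\le s$,

$$e^{y/N}\le e\,(1+ys^{-2/3})^{3\gamma/2}.\tag{13}$$

Indeed, the convex function $s/N-\frac\gamma2\log s$ is at most $1$ at both ends of $[1,\gamma s_*]$. This proves (13) for $y=s$. The case $y=0$ is clear, and the logarithm of the ratio of the two sides is convex in $y$.

Put $t=3s^{1/3}$ and $w_n(t)=s^{1/3}q^{n-s}g_n(s)$. Then $d/dt=s^{2/3}\,d/ds$, and $s^{2/3}/N\to0$ uniformly in this range. Use (11), together with (13) for $n\le s$ and $q^{n-s}\le1$ for $n>s$. This gives

$$|w_n(t)|+|w_n'(t)|\le Cs^{-1/3}(1+|z|)^{-(5-3\gamma)/2}.\tag{14}$$

**Transitional ranges.** With $\gamma=5/4$, the exponent in (14) is $5/8>1/2$, so $\|w'\|\le C$. Also,

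$$\|w\|^2\ge s^{2/3}\sum_{n\le s}g_n(s)^2\ge c.$$

For bounded $s$, the term $n=1$ gives this lower bound. For large $s$, it follows from Lemma 3 and Fatou's lemma, since $\int_0^\infty\psi^2>0$.

The normalised curve therefore has bounded speed in $t$. Lemma 1 yields

$$\mathcal C([1,\delta s_*])+\mathcal C([(1-\delta)s_*,(1+\delta)s_*])\le6+C\delta^{1/3}s_*^{1/3},$$

with $C$ independent of $\delta$.

**The main range.** Let $s\in[\delta s_*,(1-\delta)s_*]$. Constants may now depend on $\delta$. With $\gamma=1-\delta$, the exponent in (14) is $\eta=1+3\delta/2>1$.

On this range, $s^{2/3}$ is comparable to $B=s_*^{2/3}$, and $|s-s'|/B$ is comparable to $|t-t'|$. Hence

$$\langle w(t),w(t')\rangle\le\frac CB\sum_n\Big(1+\frac{|s-n|}B\Big)^{-\eta}\Big(1+\frac{|s'-n|}B\Big)^{-\eta}\le C(1+|t-t'|)^{-\eta}.$$

If $t'=t+\tau$, then $(s'-s)/s^{2/3}\to\tau$. Moreover $q^{n-s}\to1$ when $z$ is bounded. Lemma 3 and the domination (14) give, uniformly in $t$,

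$$\langle w(t),w(t+\tau)\rangle\to\int_{\mathbb R}\psi(z)\psi(z+\tau)\,dz=cA_*(\tau).$$

The last equality holds because $|\hat\psi(\omega)|^2=\exp(-\frac43|\omega|^{3/2})$. By Lemma 2, $0<\theta_*<\infty$ and

$$\mathcal C([\delta s_*,(1-\delta)s_*])\sim3\theta_*\big((1-\delta)^{1/3}-\delta^{1/3}\big)s_*^{1/3}.\tag{15}$$

**The tail.** Let $s_1=(1+\delta)s_*$ and $Y(s)=s^{5/2}G(s)$. We first show that

$$N^{-5/3}\sup_{s\ge s_1}|Y(s)|\to0\quad\text{in probability}.\tag{16}$$

Split the series at $n=(1-\delta/4)s$, using (10) below this point and (11) above it. The standard deviations of $Y(s)$ and $Y'(s)$ are at most

$$CN^{3/2}+Cs^{13/6}e^{-(1-\delta/4)s/N}\le CN^{5/3-\delta/5}.$$

Here we used that the second term decreases on $[s_1,\infty)$, and that $(1-\delta/4)(1+\delta)\ge1+\delta/2$.

For even $k$, we have $\sup_{[s_1,N^4]}Y^k\le Y(s_1)^k+k\int_{s_1}^{N^4}|Y|^{k-1}|Y'|$. Taking expectations gives

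$$\mathbb E\sup_{[s_1,N^4]}|Y|\le C_kN^{4/k+5/3-\delta/5},$$

which is $o(N^{5/3})$ for $k>20/\delta$.

For $s\ge N^4$, Proposition 2 with $\beta=1/2$ gives

$$\Big|\frac{G(s)}{g(s)}\Big|\le\Big|\sum_nnq^n\xi_n\Big|+\frac CN\sum_nn^{5/4}q^n|\xi_n|+\sum_{n>N^2}n^{7/2}q^n|\xi_n|.$$

The right side does not depend on $s$ and has mean $O(N^{3/2})$. Since $s^{5/2}g(s)$ is bounded, (16) follows.

Next, restricting (3) to $S_{n-1}\le s/2$ and using Markov's inequality gives $g_n(s)\ge ng(s)/2$ for $s\ge4n$. Define $h_n=N^{-1/3}$ for $1\le n\le N$, and $h_n=0$ otherwise. Then $\|h\|^2\le N^{1/3}$, and adding $h$ to $\xi$ raises $Y$ by at least $c_0N^{5/3}$ throughout $[s_1,\infty)$, for some $c_0>0$.

By (16), the symmetric event $E=\{\sup_{s\ge s_1}|Y|\le c_0N^{5/3}\}$ has probability at least $1/2$ for large $N$. On $h+E$, we have $G\ge0$ on $[s_1,\infty)$. The Cameron–Martin formula and symmetry give $\mathbb P(h+E)\ge e^{-\|h\|^2/2}\,\mathbb P(E)$. Therefore

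$$\mathcal C([s_1,\infty))\le\tfrac12N^{1/3}+\log2=o(s_*^{1/3}).$$

**Combining the ranges.** The total cost is at least the cost in (15). By (5), it is at most the sum of the costs of all the ranges. Letting $N\to\infty$ and then $\delta\downarrow0$ gives

$$-\log p_\infty(\lambda)\sim3\theta_*s_*^{1/3}.$$

Since $s_*\sim\frac1{1-\lambda}\log\frac1{1-\lambda}$, the theorem follows. ∎
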